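\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Estimation of an expectation value with a Haar-random preparation
device:\\ parallel entangled probes begin to help at about $d^2/2$ uses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hayashi, Horibe, and Hashimoto found the least mean squared error in
estimating an expectation value from $N$ copies of a uniformly random pure
state in dimension $d$. It is proportional to $1/(N+d)$. We ask how far it
can be lowered if the copies are replaced by $N$ uses of the Haar-random
unitary that prepares the state, without its inverse. For parallel uses, with
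arbitrary entangled probes and joint measurements, we prove that there is no
improvement at all, for any observable, when $N\le N_0=(d-1)(d-2)/2$. For
large $d$, every nontrivial observable admits a strict improvement once $N$
exceeds $d^2/2+O(d^{3/2})$. For $N>N_0$, replacing $N+d$ by
$N+d+(N-N_0)^2/[2(d-1)^2]$ gives a lower bound on the parallel error. This
bound is attained up to a factor $1+O(d^{-2/3})$ as $d\to\infty$, uniformly in
$N$. For sequential and adaptive uses we exclude any improvement in the
smaller range $N\le d-2$.
\end{abstract}

\maketitle

\section{Introduction}

The accuracy with which an expectation value can be determined depends on
what access one has to the state. The simplest access is a supply of $N$
copies. D'Ariano, Giovannetti, and Perinotti showed that the sample average is
then the best unbiased estimate \cite{DGP}. Hayashi, Horibe, and Hashimoto
dropped unbiasedness and averaged the squared error over the pure states of a
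$d$-dimensional system \cite{HHH}. For an observable $\Omega$ they obtained
the minimum
\begin{equation}
 \Delta_{\rm copy}=\frac{v}{N+d},\qquad
 v=\frac{d\tr\Omega^2-(\tr\Omega)^2}{d(d+1)}.              \label{copy}
\end{equation}
It is reached by measuring $\Omega$ on each copy and averaging the $N$
outcomes together with the $d$ eigenvalues of $\Omega$.

No measurement on copies improves on Eq.~(\ref{copy}). Copies, however, are
often produced by a device that applies an unknown unitary $U$ to a reference
state $\ket0$. If we hold the device, we may feed it other inputs, entangled
with one another and with an ancilla. How much is this freedom worth?

For spins it is known to be useful. Antiparallel spins indicate a direction
better than parallel ones \cite{GP}, and entangled inputs reduce the
infidelity from order $1/N$ to order $1/N^2$ \cite{Bagan,PS}. In any
dimension, a squared error of order $1/N^2$ in an expectation value is
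possible if $U^\dagger$ is also available \cite{BHMT,KOS}.

Without the inverse, the dimension matters. For worst-case amplitude
estimation to accuracy $\delta$, Tang and Wright proved a lower bound of order
$\min\{d,\delta^{-2}\}$ on the number of uses \cite{TW}. Escudero
Guti\'errez, Lee, and Zur raised it to $\min\{\sqrt d/\delta,\delta^{-2}\}$
\cite{ELZ}. Both bounds allow sequential uses. The work closest to ours is
that of Chen \cite{Chen}, whose parallel protocol for estimating the state
$U\ket0$ gives an upper bound of order $\min\{d^{3/2}/\delta,\delta^{-2}\}$
(see also \cite{He}, and \cite{IYM} for a comparison of device and copies in
learning theory). These results concern orders of magnitude. They do not tell
us whether Eq.~(\ref{copy}) can be beaten at a given $N$.

Consider the observable $\sigma_z$ of a qubit and two uses of the device. Two
copies give the error $1/6$. We will see in Sec.~III that a superposition of
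singlet and triplet inputs gives $(2\sqrt3-3)/3\approx0.155$. One might expect
a similar gain, perhaps a small one, in every dimension. In fact, for a device
on ten qubits the gain is exactly zero up to $522\,753$ parallel uses.

In this paper $U$ is Haar distributed and $\Omega$ is any observable other
than a multiple of the identity. Only $U$ itself is available, not its
inverse, conjugate, or controlled version. Let $\Delta_{\rm par}$ be the least
mean squared error with $N$ parallel uses, and put
\begin{equation}
 N_0=\frac{(d-1)(d-2)}2,\qquad
 M=N+d+\frac{\max\{N-N_0,0\}^2}{2(d-1)^2}.                 \label{M}
\end{equation}
In Sec.~II we prove $\Delta_{\rm par}\ge v/M$, so that the procedure of
Ref.~\cite{HHH} remains exactly optimal for $N\le N_0$. In Sec.~III we show
that both the threshold and the bound are sharp as $d\to\infty$, constants
included. In Sec.~IV we prove exact optimality against sequential strategies
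for $N\le d-2$.

\section{Optimal estimation with parallel uses}

Let $\CH=\mathbb C^d$ with $d\ge2$, and write $D=d-1$. The quantity to be
estimated is $f(U)=\bra0U^\dagger\Omega U\ket0$. A parallel strategy prepares
a state $\sigma$ on $\CK=\CH^{\otimes N}\otimes\mathcal A$, where
$\mathcal A$ is an ancilla of any finite dimension. It applies
$R=U^{\otimes N}\otimes1$, measures a positive-operator-valued measure (POVM)
$\{E_o\}$, and reports $\omega_o$ on outcome $o$. Its error is
\[
 \Delta=\Big\langle\sum_o\tr[E_oR\sigma R^\dagger]\,
        (\omega_o-f(U))^2\Big\rangle ,
\]
where $\langle\cdots\rangle$ denotes the Haar average. By shifting the
estimates we may assume $\tr\Omega=0$. We put
$\kappa=\tr\Omega^2/(d^2-1)=v/D$.

We first remove $\Omega$ from the problem. The operator
$\hat\omega=\sum_o\omega_oE_o$ satisfies
$\sum_o\omega_o^2E_o\ge\hat\omega^2$, because
$\sum_o(\omega_o-\hat\omega)E_o(\omega_o-\hat\omega)\ge0$. Hence, as in
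Personick's theory \cite{Personick},
\begin{equation}
 \Delta\ge\big\langle\tr[\sigma(R^\dagger\hat\omega R-f)^2]\big\rangle ,
                                                           \label{pers}
\end{equation}
with equality for the spectral measurement of $\hat\omega$. Let $\{\tau_k\}$
be an orthonormal basis of the traceless Hermitian matrices, and set
$g_k=\tr[\tau_kU^\dagger\Omega U]$ and $P_k=\bra0\tau_k\ket0$. Then
$f=\sum_kg_kP_k$, and Schur orthogonality gives
$\langle g_kg_l\rangle=\kappa\delta_{kl}$. Bessel's inequality yields
\begin{equation}
 \Delta\ge\kappa\sum_k\tr[\sigma(Y_k-P_k)^2],\qquad
 Y_k=\kappa^{-1}\langle g_kR^\dagger\hat\omega R\rangle .  \label{bessel}
\end{equation}
The operator
\[
 Y=\frac1d+\sum_kY_k\otimes\tau_k
  =\frac1d+\frac1\kappa\big\langle
   (R\otimes U)^\dagger(\hat\omega\otimes\Omega)(R\otimes U)\big\rangle
\]
is invariant, meaning that it commutes with every $R\otimes U$. With
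$P=1\otimes\ket0\bra0$, the sum in Eq.~(\ref{bessel}) equals
\[
 \eps=\tr[(\sigma\otimes1)(Y-P)^2].
\]
Conversely, given any invariant Hermitian $Y$, measure
$\hat\omega=\tr_{\CH}[Y(1\otimes\Omega)]$. Then
$R^\dagger\hat\omega R=\sum_kg_kY_k$ with $Y_k=\tr_{\CH}[Y(1\otimes\tau_k)]$,
so the error is $\kappa\sum_k\tr[\sigma(Y_k-P_k)^2]\le\kappa\eps$. Therefore
\begin{equation}
 \Delta_{\rm par}=\frac vD\,\min_{\sigma,Y}\eps .          \label{univ}
\end{equation}
In particular, the factor by which the device improves on copies is the same
for all observables.

To evaluate $\eps$ we use two standard facts \cite{VK}. Let $\CV_\lambda$ be
the irreducible representation of $U(d)$ with highest weight $\lambda$ and
dimension $d_\lambda$, and let $U(d-1)$ be the subgroup fixing $\ket0$. For a
highest weight $\mu$ of this subgroup, put
\[
 \ell_i=\lambda_i+d-i\quad(1\le i\le d),\qquad
 m_j=\mu_j+d-j\quad(1\le j\le D).
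\]
First, $\CV_\lambda$ contains $\mu$ once if the two weights interlace, that
is, if $\ell_j\ge m_j>\ell_{j+1}$ for all $j$, and otherwise not at all. We
fix $\mu$ and denote the isometric embedding by $\iota_\lambda$. Second, the
component of $\iota_\lambda\ket\chi\otimes\ket0$ in
$\CV_{\lambda+e_i}\subset\CV_\lambda\otimes\CH$ is, up to a phase,
$\sqrt{c_i(\lambda)}\,\iota_{\lambda+e_i}\ket\chi$. Here $e_i$ adds a box to
row $i$, and $c_i$ and a companion coefficient $w_i$ are
\begin{equation}
 c_i(\lambda)=\frac{\prod_j(\ell_i+1-m_j)}{\prod_{k\ne i}(\ell_i-\ell_k)},
 \qquad
 w_i(\lambda)=\frac{\prod_j(\ell_i-m_j)}{\prod_{k\ne i}(\ell_i-\ell_k)} .
                                                           \label{cw}
\end{equation}
The formula for $c_i$ also appears as Eq.~(9) of Ref.~\cite{Chen}.

Interlacing makes these coefficients nonnegative. Moreover, $c_i(\lambda)$
vanishes unless $\lambda+e_i$ interlaces $\mu$, and $w_i(\lambda)$ vanishes
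unless $\lambda-e_i$ does. Weyl's formula
$d_\lambda\propto\prod_{i<k}(\ell_i-\ell_k)$ gives
\begin{equation}
 d_\lambda c_i(\lambda)=d_\nu w_i(\nu)\qquad(\nu=\lambda+e_i).
                                                           \label{balance}
\end{equation}
In the manner of Kerov \cite{Kerov}, we encode the coefficients in partial
fractions:
\begin{equation}
 \sum_i\frac{w_i(\lambda)}{u+\ell_i}=\frac1{S_\lambda(u)},\qquad
 \sum_i\frac{c_i(\lambda)}{u+\ell_i}=\frac{r(u)}{S_\lambda(u)},
                                                           \label{pf}
\end{equation}
where
\[
 S_\lambda(u)=\frac{\prod_i(u+\ell_i)}{\prod_j(u+m_j)},\qquad
 r(u)=\prod_j\Big(1-\frac1{u+m_j}\Big).
\]
Letting $u\to\infty$ shows that $\sum_iw_i=\sum_ic_i=1$.

Since $Y$ and $P$ commute with $U(d-1)$, averaging $\sigma$ over this subgroup
leaves $\eps$ unchanged. By linearity we may then take $\sigma$ to be
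maximally mixed on a single irreducible subspace, of type $\mu$. Write
$\CK=\bigoplus_\lambda\mathcal A_\lambda\otimes\CV_\lambda$. Such a subspace
is the image of
$\sum_\lambda\sqrt{p_\lambda}\,\ket{a_\lambda}\otimes\iota_\lambda$, where the
$\ket{a_\lambda}$ are unit vectors and $p$ is a probability distribution on
the partitions of $N$ that interlace $\mu$. Every such pair $(\mu,p)$ occurs,
by Schur--Weyl duality. The projector onto
$\bigoplus_\lambda\ket{a_\lambda}\otimes\CV_\lambda\otimes\CH$ is invariant,
commutes with $P$, and fixes $\sigma\otimes1$. Compressing $Y$ by it cannot
increase $\eps$, so we may assume that each $\CV_\lambda$ occurs once.

By Schur's lemma, $Y$ now consists of one Hermitian matrix $Y^\nu$ for each
partition $\nu$ of $N+1$, whose index $i$ labels the copy of $\CV_\nu$ in
$\CV_{\nu-e_i}\otimes\CH$. Blocks for which $\nu$ does not interlace $\mu$
contribute only to the term $Y^2$ and may be set to zero. In each remaining
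block put $x_i=p_{\nu-e_i}/d_{\nu-e_i}$, with $x_i=0$ if $\nu-e_i$ lies
outside the support of $p$. The operator $\tr_{\CH}Y^2$ is a scalar on each
$\CV_\lambda$. Using this and Eq.~(\ref{balance}), and absorbing phases in the
basis, we find
\[
 \eps=\sum_\nu d_\nu\sum_{i,j}\Big[\frac{x_i+x_j}2
   \big(w_iw_j+|Y^\nu_{ij}|^2\big)
   -2\sqrt{w_iw_jx_ix_j}\;{\rm Re}\,Y^\nu_{ij}\Big],
\]
where $w_i=w_i(\nu)$ and absent entries of $Y^\nu$ are zero. The optimal
choice is $Y^\nu_{ij}=2\sqrt{w_iw_jx_ix_j}/(x_i+x_j)$, with $0/0=0$. It gives
\begin{equation}
 \eps=\sum_\nu d_\nu\sum_{i<j}w_iw_j\frac{(x_i-x_j)^2}{x_i+x_j}.
                                                           \label{exact}
\end{equation}

Next we bound Eq.~(\ref{exact}) from below for all $\mu$ and $p$. We use the
inequality $(x-y)^2/(x+y)\ge2t(x-y)-t^2(x+y)$, which plays the role of the van
Trees inequality here. For any real antisymmetric arrays $t^\nu_{ij}$ it gives
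\begin{equation}
 \eps\ge\sum_\lambda p_\lambda\sum_ic_i(\lambda)\sum_jw_j(\nu)
   \big[2t^\nu_{ij}-(t^\nu_{ij})^2\big],\qquad\nu=\lambda+e_i .
                                                           \label{dual}
\end{equation}
We choose
\[
 t^\nu_{ij}=t\,S_\nu(u)\Big(\frac1{u+\ell_j(\nu)}-\frac1{u+\ell_i(\nu)}\Big),
\]
where the positive numbers $t$ and $u$ will depend only on $N$, $d$, and
$\mu$.

Fix $\lambda$, and write $S=S_\lambda$ and $z_i=1/(u+\ell_i)$. A prime denotes
differentiation in $u$. For $\nu=\lambda+e_i$ we have $S_\nu=S(1+z_i)$ and
$S_\nu/(u+\ell_i+1)=Sz_i$. The first identity in Eq.~(\ref{pf}) and its
derivative give
\[
 \sum_jw_j(\nu)\,t^\nu_{ij}=t(1-Sz_i),\qquad
 \sum_jw_j(\nu)\,(t^\nu_{ij})^2=t^2(S_\nu'-2Sz_i+S^2z_i^2).
\]
The second identity gives $\sum_ic_iSz_i=r$, $\sum_ic_iS_\nu=S+r$, and
$\sum_ic_iS^2z_i^2=rS'-r'S$. The coefficient of $p_\lambda$ in
Eq.~(\ref{dual}) is therefore $2tA-t^2B$, where
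\begin{equation}
 A=1-r,\qquad B=(1+r)S'-r'(S-1)-2r.                        \label{AB}
\end{equation}
The point of our choice is that $A$ does not depend on $\lambda$. Note also
that $0<r<1$ and $r'>0$, since every $m_j\ge1$.

To eliminate $\lambda$ from $B$, put $n=N-|\mu|\ge0$ and expand
\[
 S(u)=u+n-\sum_j\frac{y_j}{u+m_j}.
\]
Interlacing implies $y_j\ge0$. Since $\lambda_d\ge0$ we have $S(0)\ge0$, that
is, $\sum_jy_j/m_j\le n$. With $\zeta_j=1/(u+m_j)$, Eq.~(\ref{AB}) becomes
\[
 B=A-(u-1)r'-nr'+\sum_j\frac{y_j}{m_j}
     \big[r'+(1+r-ur')\zeta_j-u(1+r)\zeta_j^2\big].
\]
Replacing the quadratic in brackets by its maximum, which is positive, we
obtain
\begin{equation}
 B\le A-(u-1)r'+n\,\frac{(2-A-ur')^2}{4u(2-A)} .           \label{B1}
\end{equation}

It remains to eliminate the shape of $\mu$. Put $q=|\mu|/D$ and $m=q+D$. We
have
\[
 A=\sum_j\frac{b_j}{u+m_j},\qquad
 b_j=\prod_{k\ne j}\Big(1-\frac1{m_k-m_j}\Big)\ge0 ,
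\]
where the sign follows because the $m_j$ are distinct integers. Expanding $r$
at infinity gives $\sum_jb_j=D$ and $\sum_jb_jm_j=|\mu|+D^2=Dm$. Since
$r'=\sum_jb_j/(u+m_j)^2$, the Jensen and Cauchy--Schwarz inequalities and a
termwise comparison give
\begin{equation}
 A\ge\frac D{u+m},\qquad \frac{A^2}D\le r'\le\frac Au .    \label{jensen}
\end{equation}

Now take $u=\sqrt{m(m-D/2)}$. If $D\ge2$, then $u\ge1$, and the right-hand
side of Eq.~(\ref{B1}) is nonincreasing in $r'$ on the interval allowed by
Eq.~(\ref{jensen}). If $D=1$, then $r'=A^2/D$ exactly. In both cases
\[
 \frac B{A^2}\le\frac1A-\frac{u-1}D+\frac n{4u}
   \Big[\frac{\sqrt{2-A}}A-\frac{uA}{D\sqrt{2-A}}\Big]^2 .
\]
The bracket is positive at the actual value of $A$ and is a decreasing
function of $A$. We may thus replace $A$ by $D/a$, where $a=u+m$. Our choice
of $u$ satisfies
\[
 2a^2-Da-Du=2u(2a-D),\qquad u(2a-D)=a(2m-D).
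\]
These relations reduce the squared bracket to $4u(2m-D)/D^2$. Hence
$B\le A^2M_q/D$, where, since $n=N-qD$,
\begin{equation}
 M_q=n+q+d+\frac{2nq}D=N+d+\frac{2q}D(N-N_0)-2q^2 .        \label{Mq}
\end{equation}
Setting $t=D/(AM_q)$ in Eq.~(\ref{dual}) gives $\eps\ge D/M_q$. The maximum of
$M_q$ over real $q\ge0$ is the number $M$ of Eq.~(\ref{M}).

Together with Eq.~(\ref{univ}), this proves that for all $d\ge2$, all $N$, and
every observable,
\begin{equation}
 \Delta_{\rm par}\ge\frac vM .                             \label{lower}
\end{equation}
The probe $\ket0^{\otimes N}$ attains Eq.~(\ref{copy}), and $M=N+d$ for
$N\le N_0$. Consequently
\begin{equation}
 \Delta_{\rm par}=\Delta_{\rm copy}\qquad\text{for}\quad
 N\le\frac{(d-1)(d-2)}2 .                                  \label{equal}
\end{equation}

\section{Estimation above the threshold}

We now construct strategies that come close to Eq.~(\ref{lower}). Take
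$\mu=(q,\dots,q)$ with an integer $q\ge1$ such that $k=N-qd\ge0$. The
partitions of $N$ that interlace $\mu$ are
\[
 \lambda^{(s)}=(q+k+s,\,q,\dots,q,\,q-s),\qquad s=0,\dots,q .
\]
Since $\mu$ is one dimensional, the probe is pure and needs no ancilla. This
is the family of probes that Chen used for state estimation \cite{Chen}. Our
weights $p_s$ and our measurement are different.

Only the rows $1$ and $d$ have nonzero coefficients in Eq.~(\ref{cw}). With
$L_s=k+D+2s$ they give
\begin{align*}
 \alpha_s&\equiv c_1(\lambda^{(s)})\,w_d(\lambda^{(s)}+e_1)
   =\frac{(k+D+s)(D+s)}{L_s(L_s+1)},\\
 \beta_s&\equiv c_d(\lambda^{(s)})\,w_1(\lambda^{(s)}+e_d)
   =\frac{s(k+s)}{L_s(L_s-1)}\qquad(s\ge1).
\end{align*}
By Eq.~(\ref{balance}), the error (\ref{exact}) takes the form
\begin{equation}
 \eps=\sum_{s=0}^q
  \frac{(\alpha_sp_s-\beta_{s+1}p_{s+1})^2}{\alpha_sp_s+\beta_{s+1}p_{s+1}},
 \qquad p_{q+1}=0 .                                        \label{chain}
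\end{equation}

To locate the threshold it is enough to take $q=1$, $p_0=\theta$, and
$p_1=1-\theta$. Then
\begin{equation}
 N\alpha_0=D,\qquad N\alpha_1\le d,\qquad N\beta_1=1-\frac d{N+1}.
                                                           \label{q1}
\end{equation}
Using $(x-y)^2/(x+y)\le x-3y+4y^2/x$ in the term $s=0$, we find
\[
 N\eps\le D-2+2\theta+\frac4{\theta D}+\frac{3d}N .
\]
Suppose that $d\ge10$, choose $\theta=\sqrt{2/D}$, and define
\[
 N_1=\frac{d(d+2)}{2\big(1-\sqrt{8/D}\big)}
    =\frac{d^2}2+\sqrt2\,d^{3/2}+O(d).
\]
For $N\ge N_1$ the preceding inequality gives $N\eps\le D-dD/N<ND/(N+d)$. We
have shown that
\begin{equation}
 \Delta_{\rm par}<\Delta_{\rm copy}\qquad\text{for}\quad
 d\ge10,\quad N\ge N_1 .                                   \label{strict}
\end{equation}

We turn to the size of the improvement. Let $d$ be large, and put
$\eta=D^{-2/3}$ and $q_*=\max\{N-N_0,0\}/(2D)$, so that $M=N+d+2q_*^2$. All
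constants implied by $O(\cdot)$ are absolute. If $q_*\le D^{2/3}$, then
$M\le(1+4\eta)(N+d)$, because either $q_*=0$ or $N+d\ge D^2/2$. In this case
copies already attain Eq.~(\ref{lower}) up to the factor $1+4\eta$.

Otherwise take $q=\lfloor q_*\rfloor$, $h=D+2q$, and $L=L_q=k+h$. From
$N\ge N_0+2Dq$ we get $k\ge(D-1)h/2$ and hence $L\ge dh/2$. The integer
$W=\lceil\eta h\rceil$ is at most $q$ when $d$ is large. We choose
\[
 p_s=\frac2{W+1}\sin^2\frac{\pi(q+1-s)}{W+1}\qquad(q-W\le s\le q),
\]
and $p_s=0$ elsewhere. Put $p_s^\pm=p_s\pm p_{s+1}$. Summing over
$q-W\le s\le q$, we have
\begin{equation}
 \sum_sp_s^+=2,\quad\sum_sp_s^-=0,\quad\sum_s|p_s^-|\le\frac4W,\quad
 \sum_s\frac{(p_s^-)^2}{p_s^+}
 \le2\sum_s(\sqrt{p_s}-\sqrt{p_{s+1}})^2\le\frac{2\pi^2}{W^2}.
                                                           \label{window}
\end{equation}

Let $\gamma_s=(\alpha_s+\beta_{s+1})/2$ and
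$\delta_s=(\alpha_s-\beta_{s+1})/2$. Direct subtraction gives
\[
 2(L_s+1)\delta_s=D-1+\frac{L_s(D+2s+1)-2s(D+s)}{L_s(L_s+2)} ,
\]
and the last fraction lies between $0$ and $1$ because $L_s\ge D+2s$. Since
$h/L\le2/d$, it follows that for $q-W\le s\le q$,
\begin{equation}
 \delta_s=\frac D{2L}\big(1+O(\eta)\big),\qquad
 \gamma_s=\frac h{2L}\big(1+O(\eta)\big).                  \label{gd}
\end{equation}
For $0\le\delta<\gamma$ and $|z|\le1$ we have the identity
\[
 \frac{(\delta+\gamma z)^2}{\gamma+\delta z}
 =\frac{\delta^2}\gamma+\Big(2\delta-\frac{\delta^3}{\gamma^2}\Big)z
  +\frac{(\gamma^2-\delta^2)^2}{\gamma^2(\gamma+\delta z)}\,z^2 ,
\]
whose last term is at most $2\gamma z^2$. The $s$th term of
Eq.~(\ref{chain}) is $p_s^+$ times this expression at $z=p_s^-/p_s^+$. By
Eq.~(\ref{gd}), the coefficient of $z$ is independent of $s$ up to
$O(\eta D/L)$, and its constant part cancels because $\sum_sp_s^-=0$.
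Equation~(\ref{window}) now gives
\[
 \eps\le\frac{D^2}{Lh}\big(1+O(\eta)\big)
   +O\Big(\frac{\eta D}{LW}\Big)+O\Big(\frac h{LW^2}\Big)
   =\frac{D^2}{Lh}\big(1+O(\eta)\big).
\]
Finally, $L=n+q+D$ implies $Lh/D\ge M_q=M-2(q-q_*)^2\ge M-2$.

There are therefore absolute constants $C$ and $d_0$ such that, for all
$d\ge d_0$, all $N$, and every observable,
\begin{equation}
 \frac vM\le\Delta_{\rm par}\le\big(1+Cd^{-2/3}\big)\frac vM .
                                                           \label{sharp}
\end{equation}
In particular, if $d\to\infty$ with $N/d^2\to\tau<\infty$, then
\begin{equation}
 \frac{\Delta_{\rm par}}{\Delta_{\rm copy}}\longrightarrow
 \begin{cases}
   1&(\tau\le1/2),\\[3pt]
   \dfrac{8\tau}{(2\tau+1)^2}&(\tau\ge1/2).
 \end{cases}
\end{equation}

Let us return to the qubit of Sec.~I, for which $d=N=2$, $q=1$, and $k=0$. The
probe has weight $\theta$ on the singlet and $1-\theta$ on the triplet state
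with zero $z$ component. Here $\alpha_0=1/2$, $\alpha_1=1/3$, and
$\beta_1=1/6$, so
\[
 \eps=\frac{(4\theta-1)^2}{6(2\theta+1)}+\frac{1-\theta}3 .
\]
The minimum is $\sqrt3-3/2$, at $\theta=(\sqrt3-1)/2$. Since $\kappa=2/3$ for
$\sigma_z$, this gives the error $(2\sqrt3-3)/3$ quoted earlier.

\section{Estimation with sequential uses}

In this section we let the input of each use depend on the earlier outputs,
and we assume $N\le d-2$. After states are purified and measurements deferred,
the strategy prepares
\[
 \Psi(U)=C_N(U\otimes1)\cdots C_1(U\otimes1)\,\psi
\]
with a fixed unit vector $\psi$ and fixed unitaries $C_1,\dots,C_N$. The
components of $\Psi$ are polynomials of degree $N$ in the entries of $U$.
Norms and inner products will now include the Haar average. Let $\Pi$ be the
projector in $L^2(U(d))$ onto the closed span of the polynomials in these
entries. The argument for Eq.~(\ref{pers}) still applies, and
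$\hat\omega\Psi$ is a polynomial, so
\begin{equation}
 \Delta\ge\|(1-\Pi)f\Psi\|^2=\|(1-\Pi)\bra0U^\dagger\xi\|^2,\qquad
 \xi=\Omega U\ket0\otimes\Psi .                            \label{hankel}
\end{equation}
We regard $\xi$ as an $\CH$-valued function and suppress the index of $\Psi$.

Under left and right translations, the homogeneous polynomials of a given
degree decompose as $\bigoplus_\nu\CV_\nu^*\otimes\CV_\nu$, where $\nu$ runs
over the partitions of that degree. In degree at most $d-1$ we always have
$\nu_d=0$. Let $g\in U(d)$ act on $\CH$-valued functions by
$\xi(U)\mapsto g\xi(g^{-1}U)$. Under this action the $\nu$ block splits into
the types $\CV_{\nu-e_i}^*$. Only $\nu^-=\nu-e_d$ fails to be a partition, and
we denote the projector onto that type by $Q$. Multiplication by $U^\dagger$
turns the action into left translation of each component. Hence
\begin{equation}
 (1-\Pi)U^\dagger\xi=U^\dagger Q\xi,\qquad QU\chi=0,       \label{Q}
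\end{equation}
the latter for every $\CH$-valued polynomial $\chi$ of degree at most $d-2$.

Now decompose $\xi=\sum_{\nu,\mu}\xi_{\nu\mu}$ under right translations by
$U(d)$ and $U(d-1)$. Multiplication by $U^\dagger$ turns right translation
into its tensor product with the defining representation. Thus
$U^\dagger Q\xi_{\nu\mu}$ lies in the $\mu$ part of
$\CV_\nu\subset\CV_{\nu^-}\otimes\CH$, and applying $\bra0$ multiplies its
squared norm by $c_d(\nu^-)$. (Equations (\ref{cw}) and (\ref{balance}) extend
to $\nu^-$ by tensoring with the determinant.) Different pairs $(\nu,\mu)$
give orthogonal results. Displaying the dependence of $w_d$ on $\mu$, we
obtain
\begin{equation}
 \Delta\ge\sum_{\nu,\mu}w_d(\nu,\mu)\,\pi_{\nu\mu},\qquad
 \pi_{\nu\mu}=\frac{d_\nu}{d_{\nu^-}}\,\|Q\xi_{\nu\mu}\|^2 .
                                                           \label{seq}
\end{equation}

The main step is the conservation law
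\begin{equation}
 \sum_{\nu,\mu}\pi_{\nu\mu}=\kappa ,                       \label{cons}
\end{equation}
which holds whatever the unitaries $C_1,\dots,C_N$ are. To prove it, introduce
the generators of left translations
$F_{ab}=\sum_iU_{ai}\,\partial/\partial U_{bi}$ and the Hermitian operator
matrices $F=(F_{ab})$ and $T=(d\delta_{ab}+F_{ba})$. Recall that the quadratic
Casimir operator has the value $\sum_i\nu_i(\nu_i+d+1-2i)$ on $\CV_\nu$.
Comparing its values at $\nu$ and $\nu\mp e_i$ shows that, in the $\nu$ block,
$F$ equals $\ell_i(\nu)$ on the type $\CV_{\nu-e_i}^*$, while every eigenvalue
of $T$ has the form $\ell_i(\nu)+1$. Thus $Q$ projects onto the kernel of $F$,
and $G=T^{-1}$ exists. Define $\tilde G_{ab}=G_{ba}$.

The entries of $G$, like those of $T$, satisfy
$[F_{ab},G_{ce}]=\delta_{be}G_{ca}-\delta_{ca}G_{be}$. It follows that
\[
 (F\tilde G)_{ac}=\sum_bG_{cb}F_{ab}+d\,G_{ca}-\delta_{ac}\sum_bG_{bb}
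   =\delta_{ac}\Big(1-\sum_bG_{bb}\Big),
\]
which is a case of the quantum Liouville formula \cite{Molev}. The operator
$\sum_bG_{bb}$ is a scalar on the $\nu$ block. Because $F$ is singular there,
this scalar is $1$ and $F\tilde G=0$. Now $\tilde G$ is Hermitian and commutes
with the left and right actions, under which the kernel of $F$ in the block is
irreducible. It is therefore a multiple of $Q$, and taking the trace gives
\begin{equation}
 \tilde G=\frac{d_\nu}{d_{\nu^-}}\,Q .                     \label{GQ}
\end{equation}
The left-hand side of Eq.~(\ref{cons}) is thus
$\langle\xi|\tilde G|\xi\rangle$.

We show that a use of the device does not change this quantity. On polynomial
arrays $\chi_{ai}$ of degree at most $d-2$, define the isometry
$(\mathcal U\chi)_{ax}=\sum_iU_{xi}\chi_{ai}$. The matrices $T$ and $G$ act on
the first index. For a scalar function $\varphi$ put
$(J\varphi)_{ax}=\delta_{ax}\varphi$. The Leibniz rule reads
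\[
 T\mathcal U=\mathcal UT+JJ^\dagger\mathcal U .
\]
By Eqs.~(\ref{Q}) and (\ref{GQ}),
$J^\dagger G\,\mathcal U\chi=\sum_b(\tilde GU\chi_{b\,\cdot})_b=0$.
Multiplying the Leibniz rule by $\mathcal U^\dagger G$ on the left and by $G$
on the right therefore gives $\mathcal U^\dagger G\,\mathcal U=G$. This is an
identity for each entry $G_{ab}$, so it also holds for $\tilde G$.

The fixed unitaries commute with the entries of $G$, and $\xi$ has degree
$N+1\le d-1$. We can thus remove the $N$ uses one at a time, starting with the
last, and are left with $\xi_0=\Omega U\ket0$. For this function,
$F\xi_0=(\tr\Omega)U\ket0=0$, $d_\nu/d_{\nu^-}=d/(d^2-1)$, and
$\|\xi_0\|^2=\tr\Omega^2/d$. Equation~(\ref{cons}) follows.

It remains to bound the coefficients in Eq.~(\ref{seq}). Write
$\ell_i=\ell_i(\nu)$. Since $\ell_d=0$ and $m_j\ge\ell_{j+1}+1$,
\[
 w_d(\nu,\mu)=\prod_{j=1}^D\frac{m_j}{\ell_j}
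 \ge\frac1{\ell_1}\prod_{j=2}^D\Big(1+\frac1{\ell_j}\Big).
\]
Let $\nu$ have $H\le N$ boxes below its first row, so that $\ell_1=N+d-H$.
Without these boxes the last product equals $D$. Add them row by row. A box
that raises some $\ell_j$ to the value $s$ multiplies the product by
$1-s^{-2}$. The $i$th box lies in a row of index at most $i+1$, so it has
$s\ge d-i$. The product is therefore at least
\[
 D\prod_{s=d-H}^{d-1}\Big(1-\frac1{s^2}\Big)=D-\frac H{d-H}
 \ge D\,\frac{N+d-H}{N+d},
\]
where we used $D(d-H)\ge2D\ge N+d$. Hence $w_d(\nu,\mu)\ge D/(N+d)$.

Combining this with Eqs.~(\ref{seq}) and (\ref{cons}), we conclude that every
sequential strategy, for every observable, satisfies
\begin{equation}
 \Delta\ge\Delta_{\rm copy}\qquad\text{for}\quad N\le d-2 .\label{seqfinal}
\end{equation}

\section{Discussion and Concluding Remarks}

For a Haar-random device used in parallel, the procedure of Ref.~\cite{HHH} is
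exactly optimal up to $(d-1)(d-2)/2$ uses. In large dimension it ceases to be
optimal soon afterward, and Eq.~(\ref{sharp}) gives the size of the
improvement.

The first form of Eq.~(\ref{Mq}) suggests an interpretation of the threshold.
Hayashi, Horibe, and Hashimoto read their denominator $N+d$ as a count of $N$
observed data and $d$ default data. The device offers one further option.
Acting on $d-1$ antisymmetrized inputs, it behaves as a single use of its
complex conjugate, up to a phase. If this is done $q$ times, we are left with
$n$ ordinary uses and $q$ conjugate uses. Accordingly $M_q$ counts $n+q$ data,
the same $d$ default data, and a term $2nq/(d-1)$ that comes from entangling
the two kinds of input. The first conversion costs $d-2$ data and returns
about $2N/(d-1)$. These are equal at $N=N_0$. The content of Sec.~II is that
no other permutation symmetry of the probe can exceed this count.

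The threshold belongs to the estimation of a single expectation value. In our
notation, Lemma~4.1 of Ref.~\cite{Chen} says that the probes of Sec.~III allow
the whole state $U\ket0$ to be estimated with mean infidelity
\[
 \sum_s\big(\sqrt{\alpha_sp_s}-\sqrt{\beta_{s+1}p_{s+1}}\big)^2 .
\]
For $q=1$ and $\theta=1/2$, Eq.~(\ref{q1}) bounds this by
$(d-\sqrt{DN\beta_1})/N$. When $d$ is large and $N\ge2d^{3/2}$, it is below
the optimum $D/(N+d)$ for copies \cite{BM}. Throughout the range
$2d^{3/2}\le N\le N_0$, parallel entangled probes thus improve the estimation
of the state, although they improve that of no single expectation value.

Our lower bounds concern the Haar average and hence also apply to the worst
case over $U$. The upper bounds are proved for the average only, and we have
not considered the cost of implementing them. We have not determined the exact
onset of improvement between $N_0$ and $N_1$, nor how far beyond $N=d-2$ the
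sequential bound (\ref{seqfinal}) remains true.

\end{document}
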